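# Tightest trees in relational data: recognition implies strong identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dechter and Pearl call a class of theories identifiable if exact descriptions of a relation can be recognized and found in polynomial time, and strongly identifiable if a tightest approximation can be found as well. This paper asks whether the second requirement is really stronger. For constraint trees we show that it is not. For every class of trees closed under renaming of the variables, a procedure that merely decides whether an exact description exists can be converted into one that finds a tightest approximation of any relation. Consequently, constraint trees are strongly identifiable, which settles a problem left open in 1992, and so are chains and trees with a given bound on degree, diameter, or number of leaves. We also show that the implication fails for forests unless P = NP, and that testing whether a given tree is tightest is coNP-complete.

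## 1. Introduction

Empirical data seldom fit a convenient structure exactly, so a procedure that tests for an exact fit will usually reject them. Such a verdict seems to say little about how the data should be approximated. Dechter and Pearl [6] accordingly distinguished *identifiability*, which concerns exact descriptions, from *strong identifiability*, which also demands an approximation that no other member of the class improves upon. Here we ask whether the ability to recognize exact descriptions already contains the ability to find tightest approximations.

The natural setting for this question is that of tree-structured constraint networks. Dechter [5] showed that, when a relation has a tree description, one is given by the maximum-weight spanning tree of Chow and Liu [4]. Meiri, Dechter and Pearl [12] obtained exact trees from a combinatorial ordering of the edges. Whether a tightest tree can be found efficiently was left open in [6]. The same paper judged chains to be unidentifiable, because no greedy algorithm is available for them. Later work settled the hardness conjectures of [6] on $k$-CNFs and $k$-ary networks [8,10], but we know of no progress on tightest trees, and of no study of whether one notion of identifiability implies the other.

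We prove that the two notions coincide for every class of trees that is defined by shape rather than by the names of the variables. No matroid or other exchange property is required of the class. Both notions turn out to be equivalent to a problem studied in hypergraph drawing [3]: deciding whether some tree of the class makes each of several given sets connected. Known algorithms for that problem thus become algorithms for tightest approximation.

Section 2 sets up the notation. Section 3 treats hypergraphs and shows how tests for exact connectivity yield a tree whose connectivity cannot be improved (Theorem 3.4). Section 4 extends this to relations, proves the equivalence (Theorem 4.7), and applies it to specific classes. Section 5 separates the two notions for forests (Theorem 5.1) and shows that tightness is hard to verify (Theorem 5.2).

## 2. Preliminaries and basic definitions

### 2.1. Relations and trees

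Throughout, $\rho$ is a nonempty relation on a set $V$ of $n\ge2$ multivalued variables, given as a list of tuples. We write $t[v]$ for the value of $v$ in tuple $t$, and take the domain of $v$ to be the set of values it assumes in $\rho$. Domain sizes are not bounded. Let
$$R_{uv}=\{(t[u],t[v]) \mid t\in\rho\}.$$
In particular, $R_{uu}$ is the identity. For a sequence of variables, possibly with repetitions, $R(w_0,\dots,w_r)$ denotes the composition $R_{w_0w_1}\cdots R_{w_{r-1}w_r}$. Thus $(\alpha,\beta)\in R(w_0,\dots,w_r)$ iff there are $t_1,\dots,t_r\in\rho$ with
$$t_1[w_0]=\alpha,\qquad t_i[w_i]=t_{i+1}[w_i]\ \ (1\le i<r),\qquad t_r[w_r]=\beta. \tag{1}$$
Since $R_{uv}\subseteq R(u,w,v)$, *deleting interior terms of a sequence can only shrink the composition*. We use this fact freely.

For a tree or forest $T$ on $V$, let $\rho_T$ be the set of assignments that satisfy $R_{uv}$ on every edge $uv$ of $T$. Then $\rho\subseteq\rho_T$, and every network with scheme $T$ whose solutions include $\rho$ also admits all of $\rho_T$.

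If $T$ is a tree, a consistent assignment along a path extends outward to all of $T$. The projection of $\rho_T$ on $(u,v)$ is therefore the composition along the path from $u$ to $v$.

**Definition 2.1** (*Preservation*). A tree $T$ *preserves* the pair $uv$ if the composition along its path from $u$ to $v$ equals $R_{uv}$.

**Lemma 2.2.** *For trees $T$ and $T'$, we have $\rho_{T'}\subseteq\rho_T$ iff $T'$ preserves every edge of $T$. In that case $T'$ preserves every pair that $T$ preserves.*

**Proof.** The projection of $\rho_{T'}$ on $(u,v)$ always contains $R_{uv}$. The inclusion $\rho_{T'}\subseteq\rho_T$ says exactly that it contains nothing more when $uv$ is an edge of $T$. The second claim follows by projecting $\rho\subseteq\rho_{T'}\subseteq\rho_T$. □

The *sum* of relations $\rho^1,\dots,\rho^m$ on $V$ is obtained by tagging every value in $\rho^j$ with $j$ and taking the union. Adjacent variables must then carry the same tag. Hence, if $\rho$ is this sum and $T$ is a tree, $\rho_T$ is the sum of the relations $\rho^j_T$.

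### 2.2. Identifiability

The definitions of [6] specialize to classes of trees or forests as follows.

**Definition 2.3** (*Identifiability*). Let $\mathcal T$ be such a class. A member $T$ *describes* $\rho$ if $\rho_T=\rho$. It is *tightest* for $\rho$ if no $T'\in\mathcal T$ has $\rho_{T'}\subsetneq\rho_T$.

1. The *recognition problem* asks whether some member of $\mathcal T$ describes a given $\rho$.
2. $\mathcal T$ is *identifiable* if a polynomial algorithm solves this problem and returns a description when one exists.
3. $\mathcal T$ is *strongly identifiable* if, in addition, the algorithm always returns a tightest member.

**Definition 2.4** (*Symmetric class*). A class is *symmetric* if it is closed under renaming of the vertices.

Trees, stars, and chains are symmetric classes. We assume that $\mathcal T$ has a member on $V$, since otherwise there is no approximation to find. This can be tested by applying recognition to a one-tuple relation.

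### 2.3. Tightness versus size

One could obtain a tightest member by minimizing $|\rho_T|$, but this is already NP-hard for chains. For a nonempty $K\subseteq V$, let $\delta^K$ be the relation with two tuples, the zero tuple and the indicator of $K$. Given a graph $(V,E)$, let $\rho$ be the sum of the relations $\delta^e$ for $e\in E$. Then $|\rho_T|=4|E|-2|E\cap T|$, so a smallest chain is a Hamiltonian path of the graph whenever one exists. Finding a maximum-likelihood chain is likewise NP-hard [11].

Selecting edges greedily does not work either.

**Example 2.5.** Let $\rho$ be the sum of $\delta^{\{a,b,c\}}$ and $\delta^{\{b,d\}}$. Once we select the edges $ab$ and $bc$, no chain can also contain $bd$. Yet the chain $a,c,b,d$ describes $\rho$. We should have required only that $\{a,b,c\}$ be connected, leaving its edges undecided.

## 3. Identifying supports of hypergraphs

### 3.1. Supports and recognition

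A *hypergraph* is a list of nonempty subsets of $V$. A set is *connected in* $T$ if it induces a connected subgraph. In a tree, a nonempty intersection of connected sets is connected.

**Definition 3.1** (*Supports and blocks*). A tree *supports* a hypergraph $H$ if every member of $H$ is connected in it. We write $\mathcal T(H)$ for the set of trees in $\mathcal T$ that support $H$. The *support problem* asks whether $\mathcal T(H)\neq\emptyset$. The *blocks* of a set $K$ in $T$ are the vertex sets of the components that $K$ induces.

**Lemma 3.2.** *For every class of trees, the support problem reduces in polynomial time to the recognition problem. If $\mathcal T(H)\ne\emptyset$, a member can be found with $O(n^2)$ support queries.*

**Proof.** Add $V$ to $H$, and let $\rho$ be the sum of the relations $\delta^K$ for $K\in H$. The relation $\delta^K_T$ consists of the 0–1 assignments that vanish outside $K$ and are constant on each block of $K$. Hence $\rho_T=\rho$ iff $T$ supports $H$.

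A tree supports a pair of vertices iff the pair is an edge. Go through all pairs, adding each to $H$ if a support in $\mathcal T$ remains. Any tree that remains at the end has exactly the added pairs as its edges. □

### 3.2. Hypergraphs without a support

When $H$ has no support in $\mathcal T$, some of its members must be broken into several blocks. We wish to avoid breaking them needlessly.

**Definition 3.3** (*Domination*). A tree $T'$ *dominates* $T$ on $H$ if, for every $K\in H$, each block of $K$ in $T$ is contained in a block of $K$ in $T'$.

**Theorem 3.4.** *Let $\mathcal T$ be a symmetric class of trees. Given $H$, one can construct, in polynomial time with support queries, a hypergraph $C$ such that:*

1. *$\mathcal T(C)\neq\emptyset$;*
2. *every tree in $\mathcal T$ that dominates a member of $\mathcal T(C)$ on $H$ is itself in $\mathcal T(C)$;*
3. *each $K\in H$ has the same blocks in all members of $\mathcal T(C)$.*

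We build $C$ by adding sets to an initially empty list, and use the following terms.

- $C$ is *sound* if it satisfies conditions 1 and 2.
- A set $G$ is *settled* if it is connected in every member of $\mathcal T(C)$ and, for each $K\in H$, the blocks of $K\cap G$ are the same in all these trees.
- A set $N$ is *uniform* if every member of $C$ contains $N$ or is disjoint from it.

Singletons are settled, and settled sets remain so as $C$ grows. If $P$ is settled, so is any block $B$ of $K\cap P$: the blocks of $K'\cap B$ are the nonempty intersections of $B$ with the blocks of $K'\cap P$. The union of two intersecting settled sets is also settled. Indeed, each tree edge within the union lies in one of the two sets, so the new blocks arise by merging old blocks that overlap.

The procedure in Fig. 1 enlarges a settled set by vertices that $C$ does not yet distinguish from one another.

> **Procedure Settle$(B,N)$**
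>
> **Input:** Disjoint sets $B\neq\emptyset$ and $N$, where $B$ is settled, $N$ is uniform, and $B\cup N$ is connected in every member of $\mathcal T(C)$.
> **Output:** An extension of the global list $C$ under which $B\cup N$ is settled.
>
> 1. Set $G\leftarrow B\cup N$ and $P\leftarrow B$.
> 2. While $N\ne\emptyset$, look for $K\in H$ with $G\not\subseteq K$, a block $B'$ of $K\cap P$, and a nonempty $N'\subseteq K\cap N$ such that $\mathcal T(C\cup\{B'\cup N'\})\neq\emptyset$.
>    - *Extension.* If they exist, fix $K$ and $B'$ and choose $N'$ of maximum cardinality. Add $B'\cup N'$ to $C$, call Settle$(B',N')$, and move the vertices of $N'$ from $N$ to $P$.
>    - *Restart.* Otherwise, declare $P$ a *closed piece*, remove one vertex $v$ from $N$, and set $P\leftarrow\{v\}$.

Fig. 1. Procedure Settle.

**Lemma 3.5.** *If $C$ is sound, Settle terminates, adds only subsets of $G$ to $C$, keeps $C$ sound, and leaves $G$ settled.*

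**Proof.** We use induction on $|G|$. Call an edge within $G$ *weak* if every member of $H$ containing both its ends contains $G$. The closed pieces of this call, together with $P$ and $N$, partition $G$. We show that the loop maintains the following invariants:

- $C$ is sound and $N$ is uniform.
- $P$ and the closed pieces are settled.
- In every member of $\mathcal T(C)$, each edge joining a closed piece to the rest of $G$ is weak.

*Extension.* Let $C$ denote the list before the addition. For $T\in\mathcal T(C)$, let $Q(T)$ be the block of $K\cap G$ that contains $B'$. No edge within $K\cap G$ is weak, so $Q(T)$ avoids the closed pieces. The set $Q(T)\cap P$ is connected, lies in $K\cap P$, and contains $B'$, so it equals $B'$. Thus $Q(T)$ consists of $B'$ and some vertices of $K\cap N$. Since $T$ supports $Q(T)$, the choice of $N'$ gives
$$|Q(T)|\le |B'\cup N'|. \tag{2}$$

Suppose that $T\in\mathcal T(C)$ supports $B'\cup N'$ and that $T'\in\mathcal T$ dominates $T$. By soundness, $T'\in\mathcal T(C)$. The set $B'\cup N'$ lies in a single block of $K$ in $T'$, and the intersection of this block with $G$ is connected. Hence $B'\cup N'\subseteq Q(T')$, and (2) forces equality. So $T'$ supports $B'\cup N'$, and the addition preserves soundness.

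The recursive call meets its input conditions, and $B'\cup N'\subseteq K\cap G\subsetneq G$. By induction, it preserves soundness and settles $B'\cup N'$. Consequently $P\cup N'$ is settled. All the sets added are disjoint from $N\setminus N'$, which therefore remains uniform.

*Restart.* Suppose some member of $\mathcal T(C)$ has an edge $pv$ that is not weak, with $p\in P$ and $v\in N$. Take $K\in H$ containing $p$ and $v$ but not all of $G$, and let $B'$ be the block of $K\cap P$ containing $p$. Then $N'=\{v\}$ would have permitted an extension. So all edges from $P$ to $N$ are weak, and closing $P$ preserves the invariants.

Each iteration shrinks $N$. When $N$ is empty, $G$ is partitioned into settled sets joined only by weak edges. If $G\subseteq K$, then $K\cap G$ has the single block $G$. Otherwise, its blocks are those of the intersections of $K$ with these settled sets. Hence $G$ is settled. □

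**Proof of Theorem 3.4.** The empty list is sound. Call Settle$(\{v\},V\setminus\{v\})$ for any vertex $v$, and apply Lemma 3.5.

It remains to bound the time. The recursion has depth at most $n$, and the calls at any one depth receive disjoint sets $N$. There are therefore at most $n^2$ iterations in all. In each, the blocks of $K\cap P$ can be read from any member of $\mathcal T(C)$, found by Lemma 3.2.

Since $N$ is uniform, a permutation of $N$ maps each member of $C$ to itself, and it also fixes $B'$. As $\mathcal T$ is symmetric, whether $\mathcal T(C\cup\{B'\cup N'\})$ is empty depends, for fixed $B'$, only on $|N'|$. One query for each $K$, each $B'$, and each cardinality therefore suffices. □

## 4. Identifying tightest trees

### 4.1. Proxies and the strength of pairs

To apply Theorem 3.4 to a relation, we collect the variables that can stand in for $u$ in its constraint with $v$.

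**Definition 4.1** (*Proxy*). For $u\ne v$ and $t\in\rho$, let
$$f_{uv}(t)=\{\beta\mid (t[u],\beta)\in R_{uv}\}.$$
A variable $w$ is a *proxy* for $(u,v)$ if $s[w]=t[w]$ implies $f_{uv}(s)=f_{uv}(t)$ for all $s,t\in\rho$. Let $K_{uv}$ be the set of these proxies, and let $H(\rho)$ be the hypergraph of all the sets $K_{uv}$.

Clearly $u\in K_{uv}$. The relation $R(u,w,u,v)$ consists of the pairs $(s[u],\beta)$ with $\beta\in f_{uv}(t)$ for some $t$ that agrees with $s$ on $w$. Hence
$$w\in K_{uv}\quad\text{iff}\quad R(u,w,u,v)=R_{uv}. \tag{3}$$

**Lemma 4.2.** *If $x,y\in K_{uv}$ and $R(x,w,y)=R_{xy}$, then $w\in K_{uv}$. Consequently, if $\rho_{T'}\subseteq\rho_T$, then $T'$ dominates $T$ on $H(\rho)$.*

**Proof.** Let $s[w]=t[w]$. Then $(s[x],t[y])\in R(x,w,y)=R_{xy}$, so some $t'\in\rho$ agrees with $s$ on $x$ and with $t$ on $y$. Hence $f_{uv}(s)=f_{uv}(t')=f_{uv}(t)$.

For the second claim, let $xy$ be an edge of $T$ within $K_{uv}$. Since $T'$ preserves $xy$, every $w$ on its path from $x$ to $y$ satisfies $R(x,w,y)=R_{xy}$. That path therefore lies in $K_{uv}$. □

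**Lemma 4.3.** *Let $u=w_0,\dots,w_r=v$ be a sequence such that, for some $1\le j\le r$, the terms $w_0,\dots,w_{j-1}$ lie in $K_{uv}$ and the terms $w_j,\dots,w_r$ lie in $K_{vu}$. Then $R(w_0,\dots,w_r)=R_{uv}$.*

**Proof.** Take $(\alpha,\beta)$ and $t_1,\dots,t_r$ as in (1). By hypothesis, $f_{uv}(t_1)=f_{uv}(t_j)$ and $f_{vu}(t_j)=f_{vu}(t_r)$. The first equality gives $(\alpha,t_j[v])\in R_{uv}$, that is, $\alpha\in f_{vu}(t_j)$. The second then gives $(\alpha,\beta)\in R_{uv}$. □

We next compare pairs of variables. Meiri, Dechter and Pearl [12] order edges by their redundancy in triangles. The following definition adapts their idea to quadrilaterals.

**Definition 4.4** (*Strength and rank*). For $u\neq v$ and $a\ne b$, write $(u,v)\preceq(a,b)$ if $R(u,a,b,v)=R_{uv}$. For unordered pairs, write $uv\preceq ab$ if $(u,v)\preceq(a,b)$ or $(u,v)\preceq(b,a)$. The *rank* of an unordered pair $e$ is the number of unordered pairs $g$ with $g\preceq e$.

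Taking converses shows that $(u,v)\preceq(a,b)$ iff $(v,u)\preceq(b,a)$. The relation $\preceq$ is reflexive. It is also transitive, because $(u,v)\preceq(a,b)\preceq(c,d)$ gives
$$R_{uv}=R(u,a,c,d,b,v)\supseteq R(u,c,d,v)\supseteq R_{uv}.$$
Thus $e\preceq g$ implies $\operatorname{rank}(e)\le\operatorname{rank}(g)$, with equality only if $g\preceq e$ as well.

If a tree preserves $uv$ and its path from $u$ to $v$ steps from $a$ to $b$, then $(u,v)\preceq(a,b)$. The next lemma describes what happens when the two pairs are tied.

**Lemma 4.5.** *Suppose that $T$ preserves $uv$, that its path from $u$ to $v$ steps from $a$ to $b$, and that $ab\preceq uv$. Then:*

1. *the path from $u$ to $a$ lies in $K_{uv}$, and the path from $b$ to $v$ lies in $K_{vu}$;*
2. *$K_{uv}\subseteq K_{ab}$ and $K_{vu}\subseteq K_{ba}$.*

**Proof.** We have $(a,b)\preceq(u,v)$ or $(a,b)\preceq(v,u)$. In the latter case, $(a,b)\preceq(v,u)\preceq(b,a)\preceq(u,v)$. So $R_{ab}=R(a,u,v,b)$ in both cases.

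For $w$ on the path from $u$ to $a$,
$$R_{uv}=R(u,w,a,b,v)=R(u,w,a,u,v,b,v)\supseteq R(u,w,u,v),$$
and (3) gives $w\in K_{uv}$. In particular, $a\in K_{uv}$.

Now let $w$ be any member of $K_{uv}$. Lemma 4.3 gives $R(u,w,a,u,v)=R_{uv}$, whence
$$R(a,w,a,b)\subseteq R(a,u,w,a,u,v,b)=R(a,u,v,b)=R_{ab}.$$
So $w\in K_{ab}$. The remaining claims follow by reversing the path. □

### 4.2. From recognition to tightness

The complete algorithm appears in Fig. 2. Its third step tests whether a pair can be an edge, but requires only that a larger set be connected.

> **Algorithm Tightest-tree$(\rho)$**
>
> **Input:** A relation $\rho$ and a procedure for the support problem of a symmetric class $\mathcal T$ of trees.
> **Output:** A tightest member of $\mathcal T$ for $\rho$.
>
> 1. Construct $C$ by applying Theorem 3.4 to $H(\rho)$.
> 2. For $u\ne v$, let $A_{uv}$ be the block of $K_{uv}$ containing $u$, which is the same in all members of $\mathcal T(C)$. Let $L_{uv}=A_{uv}\cup A_{vu}$.
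> 3. For each unordered pair $e$, in order of nonincreasing rank: if $\mathcal T(C\cup\{e\})\ne\emptyset$, add $L_e$ to $C$.
> 4. Return a member of $\mathcal T(C)$.

Fig. 2. Algorithm Tightest-tree.

**Theorem 4.6.** *Algorithm Tightest-tree returns a tightest member of $\mathcal T$, using polynomial time and polynomially many support queries.*

**Proof.** The bounds follow from Lemma 3.2 and Theorem 3.4. For correctness, let $\mathcal S$ denote the current family $\mathcal T(C)$ during step 3. This family only shrinks. We begin with three observations.

(a) *If $L_{uv}$ is connected in $T\in\mathcal S$, then $T$ preserves $uv$.* The path from $u$ to $v$ lies in $L_{uv}$. It meets $A_{uv}$ in an initial segment and $A_{vu}$ in a final segment, so Lemma 4.3 applies.

(b) *If $u$ and $v$ are distinct members of $L_{xy}$, then $xy\preceq uv$.* One of the sequences $x,u,v,y$ and $x,v,u,y$ satisfies the hypothesis of Lemma 4.3.

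(c) *If a pair $g$ already processed is an edge of some member of $\mathcal S$, then $L_g$ is connected in every member of $\mathcal S$.* That member was present when $g$ was tested, so $L_g$ was added.

We claim that $\mathcal S$ stays nonempty and satisfies
$$T\in\mathcal S,\quad T'\in\mathcal T,\quad \rho_{T'}\subseteq\rho_T\quad\Longrightarrow\quad T'\in\mathcal S. \tag{4}$$
Initially this follows from Theorem 3.4 and Lemma 4.2.

Consider an iteration that adds $L_e$, where $e=uv$, and let $\mathcal S$ be the family just before it. Some $T^*\in\mathcal S$ has $e$ as an edge. This edge joins $A_{uv}$ to $A_{vu}$, so $T^*$ survives the iteration.

Let $T$ be any surviving tree, and let $T'\in\mathcal T$ satisfy $\rho_{T'}\subseteq\rho_T$. By (4), $T'\in\mathcal S$. By (a) and Lemma 2.2, $T'$ preserves $e$. Deleting $e$ from $T^*$ splits $V$ into two sides, and the path from $u$ to $v$ in $T'$ has an edge $g$ with one end on each side. As $g$ lies on this path, $e\preceq g$.

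Suppose that $g\not\preceq e$. Then $g$ has higher rank and has already been processed. By (c), $L_g$ is connected in $T^*$. It meets both sides, so it contains $u$ and $v$. But then (b) gives $g\preceq e$, a contradiction.

Hence $g\preceq e$. By Lemma 4.5, the path from $u$ to $v$ in $T'$ lies in $A_{uv}\cup A_{vu}$. So $L_e$ is connected in $T'$, and $T'$ survives. This proves the claim.

Finally, let $T$ be the output, and suppose that $\rho_{T'}\subseteq\rho_T$ for some $T'\in\mathcal T$. By (4), $T'$ belongs to the final family. By (c) and (a), $T$ preserves every edge of $T'$. Lemma 2.2 gives $\rho_T\subseteq\rho_{T'}$, so $T$ is tightest. □

We can now answer the question posed in the introduction.

**Theorem 4.7.** *For every symmetric class $\mathcal T$ of trees, the following are equivalent:*

1. *The recognition problem for $\mathcal T$ is solvable in polynomial time.*
2. *The support problem for $\mathcal T$ is solvable in polynomial time.*
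3. *$\mathcal T$ is identifiable.*
4. *$\mathcal T$ is strongly identifiable.*

**Proof.** By definition, 4 implies 3 and 3 implies 1. Lemma 3.2 shows that 1 implies 2. Given 2, Theorem 4.6 produces a tightest tree $T$ in polynomial time. If any member of $\mathcal T$ describes $\rho$, tightness forces $\rho_T=\rho$. We test this equality by counting the tuples of $\rho_T$ from the leaves inward and comparing the result with $|\rho|$. Hence 4 holds. □

The algorithms access $\mathcal T$ only through queries, so parameters defining the class may be part of the input.

### 4.3. Trees, chains, and other shapes

**Corollary 4.8.** *Each of the following classes is strongly identifiable, with $k$ given in the input: all trees; chains; trees of maximum degree at most $k$; trees with at most $k$ leaves; and trees of diameter at most $k$.*

**Proof.** We verify condition 2 of Theorem 4.7. For chains, the support problem asks for an ordering in which given sets are consecutive, and this is solvable in linear time [2]. Buchin et al. [3] decide in polynomial time whether a hypergraph has a tree support obeying given degree bounds. The bound $k=n$ covers all trees.

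For the last two classes, add $V$ and all singletons to $H$, remove duplicates, and check that $H$ has some tree support. If it does, the intersection graph of its members is an intersection graph of subtrees. It is therefore chordal, and it is connected because $V\in H$. By the Helly property of subtrees, its maximal cliques are the sets $\{K\in H\mid v\in K\}$, one for each $v\in V$. Its clique trees are thus exactly the tree supports of $H$. The minimum number of leaves [9] and the minimum diameter [1] of a clique tree of a connected chordal graph are both computable in polynomial time. □

For unrestricted trees, Dechter and Pearl also asked whether the maximum-weight spanning tree of [5] is always tightest. It is not.

**Example 4.9.** Let $\rho$ have the following nine tuples, written as columns.

| | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ | $t_7$ | $t_8$ | $t_9$ |
|---|---|---|---|---|---|---|---|---|---|
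| $X$ | 1 | 1 | 0 | 0 | 0 | 1 | 0 | 1 | 0 |
| $Y$ | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 |
| $Z$ | 0 | 1 | 0 | 1 | 0 | 1 | 0 | 1 | 0 |

Up to a common additive constant, the weights of [5,6] are the mutual informations under the uniform distribution on $\rho$. In bits, these are approximately $0.547$ for $XY$, $0.229$ for $XZ$, and $0.102$ for $YZ$. The method therefore selects $XY$ and $XZ$. Since $R_{XZ}$ allows all four pairs, this tree has 14 solutions. The tree with edges $XY$ and $YZ$ has the same solutions except $(0,5,1)$, and is strictly tighter.

Replacing the weights by ranks repairs the method, and no support queries are then needed.

**Theorem 4.10.** *Every spanning tree of maximum total rank is tightest among all trees. One can be found in $O(n^2|\rho|+n^4d^3)$ time, where $d$ is the largest domain size.*

**Proof.** Let $T$ have maximum total rank, and let $\rho_{T'}\subseteq\rho_T$. For any $k$ edges of $T$, the paths in $T'$ between their ends contain at least $k$ edges in all, since the $k$ edges form a forest. By Hall's theorem, there is a bijection $\varphi$ from the edges of $T$ to those of $T'$ with $\varphi(e)$ on the path between the ends of $e$. We have $e\preceq\varphi(e)$, and maximality of the total rank forces $\varphi(e)\preceq e$ for every $e$.

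Let $K\in H(\rho)$. If $\varphi(e)$ lies within $K$, then so does $e$, by $\varphi(e)\preceq e$ and Lemma 4.2. Thus $T'$ has no more edges within $K$ than $T$ has. Since $T'$ dominates $T$, the blocks of $K$ are the same in both trees.

Now take any edge $ab=\varphi(uv)$ of $T'$, traversed from $a$ to $b$ on the way from $u$ to $v$. By Lemma 4.5 and the equality of blocks, $T$ has a walk that runs from $a$ to $u$ within $K_{uv}\subseteq K_{ab}$, crosses the edge $uv$, and runs from $v$ to $b$ within $K_{vu}\subseteq K_{ba}$. By Lemma 4.3, the composition along this walk is $R_{ab}$. The path from $a$ to $b$ is a subsequence of the walk, so $T$ preserves $ab$. Hence $\rho_T\subseteq\rho_{T'}$.

The time is dominated by computing the projections and $O(n^4)$ products of Boolean matrices of order at most $d$. □

## 5. Forests and the verification of tightness

Lemma 3.2 uses the connectivity of trees to combine many small relations into one small sum. For disconnected schemes this device is unavailable, and the two notions of identifiability come apart. Let $\mathcal F$ be the symmetric class of forests having at most $s$ components, each with at most $s$ vertices, where $s=\lceil\sqrt n\,\rceil$.

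**Theorem 5.1.** *The class $\mathcal F$ is identifiable, but finding a tightest member is NP-hard, even for bivalued relations.*

**Proof.** Call a pair *free* if its projection is the full product of the two domains.

If a forest describes $\rho$, so does every tree containing it. We therefore find a tree that describes $\rho$, rejecting if there is none. Deleting its free edges leaves a forest $F_0$ that describes $\rho$. In any forest describing $\rho$, a pair that is not free lies within one component. So a description in $\mathcal F$ packs the components of $F_0$ into $s$ bins of capacity $s$. Conversely, such a packing gives a description in $\mathcal F$ by joining the components in each bin.

The relation $\rho$ is the product of its projections on the components of $F_0$, and each component with an edge contributes at least two tuples. There are thus at most $\log_2|\rho|$ such components. Dynamic programming over their subsets solves the packing problem in polynomial time. Isolated vertices then fit into the remaining space, since $s^2\ge n$.

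For hardness, we are given positive integers in unary with sum $mb$, and ask whether they can be split into $m$ groups of sum $b$. This problem contains 3-Partition and is NP-complete [7]. Multiply the integers by $m$, put $s=mb$, and append $s-m$ copies of $s$. The new integers sum to $s^2$, and they fit into $s$ bins of capacity $s$ iff the original instance is positive.

Partition $s^2$ bivalued variables into groups whose sizes are the new integers. Let $\sigma$ consist of all assignments that are constant on each group. Let $\rho$ consist of those that take the value 1 on at most two groups, so that $\rho$ has polynomial size. Its binary projections are equality within a group and are free between groups.

Hence $\sigma\subseteq\rho_F$ for every forest $F$, with equality iff every group is connected in $F$. Some $F\in\mathcal F$ achieves equality iff the packing exists, and in that case every tightest member achieves it. Inspecting one tightest member therefore decides the instance. □

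Returning to trees, one might expect that an object found in polynomial time could also be checked in polynomial time. Unless P = NP, this is false for tightest trees.

**Theorem 5.2.** *Given a relation $\rho$ and a tree $T$, deciding whether $T$ is tightest for $\rho$ among all trees is coNP-complete.*

The proof is in the appendix. The theorem shows that our algorithms depend on choosing their own tree, since improving an arbitrary given tree is NP-hard.

## 6. Conclusions

For symmetric classes of constraint trees, the three tasks of recognition, description, and tightest approximation are polynomially equivalent. Their common difficulty is that of the support problem for the class. Tightest trees and chains can therefore be found efficiently, although smallest chains are hard to find and the tightness of a given tree is hard to verify.

Several questions remain. Symmetry was used only to make Procedure Settle efficient, and we have not determined whether the equivalence holds without it. The recognition queries of Lemma 3.2 involve large domains, so Theorem 4.7 does not assert the equivalence for a fixed domain size. Finally, our arguments rely on there being a single path between two variables, and they leave open the corresponding question for $k$-trees with $k\ge2$.

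## Appendix A. Proof of Theorem 5.2

By Lemma 2.2, a strictly tighter tree can be verified in polynomial time, so the problem is in coNP. For hardness, we first express tightness as a routing problem.

Let $T$ be a tree. Suppose that each edge $e$, written as an ordered pair $(u,v)$, is given:

- a set $Z_e\subseteq V\setminus e$ such that $e$ is the only edge of $T$ within $K_e=Z_e\cup e$;
- a list of *forbidden* ordered pairs of distinct members of $Z_e$.

The *route* of $e$ in a tree $T'$ is the path from $u$ to $v$ in $T'$. Call $T'$ *admissible* if, for every $e$, the route has its interior in $Z_e$ and does not visit $a$ before $b$ for any pair $(a,b)$ forbidden for $e$.

**Lemma A.1.** *One can construct in polynomial time a relation $\rho$ such that $\rho_{T'}\subsetneq\rho_T$ iff $T'$ is admissible and $T'\ne T$.*

**Proof.** Let $\rho$ be the sum of the relations $\delta^{K_e}$ and, for each pair $(a,b)$ forbidden for an edge $e=(u,v)$, the following relation.

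| | $u$ | $a$ | $b$ | $v$ | rest of $Z_e$ | outside $K_e$ |
|---|---|---|---|---|---|---|
| $t_0$ | 1 | 0 | 1 | 0 | 0 | 0 |
| $t_1$ | 0 | 0 | 0 | 0 | 1 | 0 |
| $t_2$ | 0 | 1 | 0 | 1 | 2 | 0 |

In a summand associated with $e$, every other edge of $T$ has a constant end and is preserved by all trees. In $\delta^{K_e}$, the tree $T'$ preserves $e$ iff its route stays in $K_e$.

Assume that the route does so. In the displayed relation, the only pair missing from $R_{uv}$ is $(1,1)$. By (1), this pair appears along the route iff we can pass from $t_0$ to $t_2$ by changing tuples at interior vertices on which they agree. The only possible changes are between $t_0$ and $t_1$ at $a$, and between $t_1$ and $t_2$ at $b$. So $(1,1)$ appears iff the route visits $a$ before $b$.

By Lemma 2.2, $\rho_{T'}\subseteq\rho_T$ iff $T'$ is admissible. If an admissible $T'$ lacks an edge $e$ of $T$, the route of $e$ has an interior vertex. Then $K_e$ has fewer blocks in $T'$ than in $T$, and the inclusion is strict in the summand $\delta^{K_e}$. □

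**Proof of Theorem 5.2.** We reduce from three-dimensional matching [7]. We are given disjoint sets $W=\{w_1,\dots,w_q\}$, $X$, and $Y$, each of size $q$, and a set $M\subseteq W\times X\times Y$. The question is whether $M$ contains $q$ disjoint triples.

Put $m=3q$. The *hubs* are the members of $W\cup X\cup Y$ and one further vertex $g$. The tree $T$ consists of a path $\ell_1,\dots,\ell_{2m+1}$ and one edge from each hub to its *anchor* on the path. The anchor of $g$ is $\ell_1$. The other $m$ hubs have the distinct anchors $\ell_{m+2},\dots,\ell_{2m+1}$. Define
$$\Lambda_{3j-2}=\{w_j\},\quad \Lambda_{3j-1}=X,\quad \Lambda_{3j}=Y\quad(1\le j\le q),\qquad \Lambda_i=\{g\}\quad(i>m).$$
For $e_i=(\ell_i,\ell_{i+1})$, let $Z_{e_i}=\Lambda_i\cup\Lambda_{i+1}$. For an edge $e$ from a hub to its anchor, let $Z_e$ consist of all the other hubs. For $e_{3j-1}$, forbid each $(x,y)\in X\times Y$ with $(w_j,x,y)\notin M$. No other pairs are forbidden.

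Each $K_e$ contains no edge of $T$ other than $e$. By Lemma A.1, it suffices to show that a matching exists iff some $T'\neq T$ is admissible.

Given a matching $\{(w_j,x_j,y_j)\}$, arrange the hubs in the path $w_1,x_1,y_1,\dots,w_q,x_q,y_q,g$. Attach $\ell_i$ to the $i$th hub for $i\le m$, and to $g$ for $i>m$. This tree is admissible and differs from $T$.

Conversely, let $T'\ne T$ be admissible, and let $P_i$ be the route of $e_i$. We proceed in four steps.

*Some $P_i$ contains a hub.* Otherwise, $T'$ contains the path $\ell_1,\dots,\ell_{2m+1}$, and each component induced by the hubs is joined to this path by exactly one edge. By admissibility, this edge ends at the anchor of every hub in the component. Anchors are distinct, so each component is a single hub and $T'=T$.

*The hub $g$ lies on some $P_k$ with $k\ge m$.* For $1<i\le 2m$, the vertex $\ell_i$ is a leaf of both subtrees
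$$U_i=P_1\cup\dots\cup P_{i-1},\qquad U_i'=P_i\cup\dots\cup P_{2m}.$$
Call $\ell_i$ *bypassed* if a path in $T'$ avoiding $\ell_i$ joins $U_i$ to $U_i'$. Since $T'$ has no cycle, a bypassed $\ell_i$ has the same neighbor $h_i$ on $P_{i-1}$ and on $P_i$. This neighbor satisfies
$$h_i\in(\Lambda_{i-1}\cup\Lambda_i)\cap(\Lambda_i\cup\Lambda_{i+1})=\Lambda_i.$$
Take a hub $z$ on some $P_k$. If $z=g$, then $k\ge m$, as required. Otherwise $k\le m$, and the route from $z$ to its anchor bypasses $\ell_{m+1}$. Then $h_{m+1}=g$ lies on $P_m$.

*The routes select triples of $M$.* The route from $g$ to $\ell_1$ bypasses all of $\ell_2,\dots,\ell_m$, so $h_2,\dots,h_m$ are defined. For $2\le i<m$, the interior of $P_i$ runs from $h_i$ to $h_{i+1}$. Since $P_{3j-1}$ avoids the forbidden pairs, $(w_j,h_{3j-1},h_{3j})\in M$ for every $j$.

*These triples are disjoint.* Give a step between hubs the gain $+1$ if it goes from $W$ to $X$, from $X$ to $Y$, or from $Y$ to $W$. Give the reverse steps gain $-1$, and all other steps gain $0$. For $2\le i<m$, the interior of $P_i$ stays in two cyclically consecutive sets and passes from the first to the second, so its total gain is $1$. If $h_i=h_k$ with $2\le i<k\le m$, these interiors would form a closed walk of gain $k-i>0$. But a closed walk in a tree traverses each edge equally often in both directions, and so has gain $0$. Hence $h_2,\dots,h_m$ are distinct, and the selected triples form a matching. □
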